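# The Iteration Complexity of Classification-based Policy Iteration: A Square-Root Law for Closed Policy Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification-based policy iteration searches a given policy space $\Pi$ and treats policy evaluation as a black box. In its known guarantees, a smaller $\Pi$ reduces the number of samples, but the number of iterations stays proportional to the horizon $H=1/(1-\gamma)$. We determine how far this number can be reduced when $\Pi$ is closed under greedy improvement. For algorithms that exactly evaluate $m$ members of $\Pi$ per iteration, the minimax number of iterations needed for a fixed relative accuracy is $\Theta(\min\{H,\sqrt{|\Pi|/m}\})$. Thus a closed space of $O(H^2)$ policies can force $\Omega(H)$ evaluations, whereas $1+\ln|\Pi|$ suffice on average in a finite-horizon problem. If arbitrary randomized policies may be evaluated up to an error $\varepsilon$, a closed space of size polynomial in $H/\varepsilon$ still forces $\Omega(H/\log(H/\varepsilon))$ iterations. The hard instances have two actions, nonzero action-gaps bounded below by a constant, and concentrability at most $H$.

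## I. Introduction

We study how many iterations it takes to find a good policy for a discounted Markov Decision Process (MDP) when a small policy space is supplied in advance. This is the setting of classification-based reinforcement learning [2], [3]. Its general form is the Classification-based Approximate Policy Iteration (CAPI) framework of Farahmand, Precup, Barreto and Ghavamzadeh [1]. CAPI passes its current policy to an arbitrary evaluation routine and then fits a member of $\Pi$ to the resulting greedy actions.

The main theorem of [1] bounds the performance loss after $K$ iterations by two kinds of terms. The first kind collects the approximation, estimation and evaluation errors, and it reflects the choice of $\Pi$. The remaining term is $2\gamma^K R_{\max}/(1-\gamma)$. It does not depend on $\Pi$, and it calls for a number of iterations of order $H=1/(1-\gamma)$.

There are reasons to hope for better. The estimation error of a finite policy space grows only with $\log|\Pi|$. Moreover, [1] observes fast convergence on a chain walk and attributes it to the small size of $\Pi$. An algorithm that eliminates candidates, instead of taking greedy steps, might therefore need only about $\log|\Pi|$ iterations.

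We show that this hope is justified for finite-horizon MDPs and fails for discounted ones. We work in the case most favourable to CAPI, in which $\Pi$ contains a greedy improvement of each of its members.

The main contribution is a pair of matching bounds. With $m$ exact evaluations of members of $\Pi$ per iteration, the minimax number of iterations is $\Theta(\min\{H,\sqrt{|\Pi|/m}\})$. For $m=1$ and constant relative accuracy, the iteration count of CAPI is therefore optimal once $|\Pi|$ reaches order $H^2$, where the VC-dimension is only $O(\log H)$. Below that size, CAPI with a sampled starting policy is optimal.

A second contribution concerns algorithms that also evaluate policies outside $\Pi$, such as mixtures, majority votes and softmax policies. An inverse-polynomial evaluation error limits their worst-case gain to a logarithmic factor.

The difficulty is that closure gives away information. Each evaluation points to a better member of $\Pi$, and each state whose optimal action becomes known may eliminate many candidates. We construct MDPs in which every greedy step reveals a new key, while the older keys can be forgotten without loss of value.

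## II. Background and Notation

### A. Markov Decision Processes

All MDPs have a finite state space $\mathcal X$, actions $\{-1,+1\}$, rewards in $[0,1]$ and discount factor $\gamma=1-1/H$. Policies are stationary and may be randomized, but members of $\Pi$ are deterministic. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions. For an initial distribution $\rho$,
$$\mathrm{Loss}(\pi;\rho)=\sum_x\rho(x)\big(V^*(x)-V^\pi(x)\big).$$

A policy is *greedy for* $\pi$ if it maximizes $Q^\pi(x,\cdot)$ at every $x$. Ties may be broken in any way. We use three standard facts [5]:

- A policy that is greedy for itself is optimal.
- A greedy step from a suboptimal policy lowers no value and raises at least one.
- After $K$ greedy steps the loss is at most $\gamma^KH$.

### B. Closed Policy Spaces

**Definition 1.** A policy space $\Pi$ is *closed* if, for every $\pi\in\Pi$, some member of $\Pi$ is greedy for $\pi$.

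For a sampling distribution $\nu$ with full support, this says that the worst-case greedy policy error $d(\Pi)$ of [1] is zero. A closed space contains an optimal policy.

**Definition 2.** A *benign family* is a finite set of MDPs with common $\mathcal X,\gamma,\Pi,\rho,\nu$, each of which has the following properties.

1. $\Pi$ is closed.
2. For all $\pi\in\Pi$ and $x\in\mathcal X$, the action-gap $|Q^\pi(x,1)-Q^\pi(x,-1)|$ is either zero or at least $1/30$.
3. Every future-state distribution obtained from $\rho$ by any sequence of policies has density at most $H$ with respect to $\nu$.

On such a family, the action-gap assumption of [1] holds for every exponent $\zeta$, with $c_g=30^\zeta$. With exact evaluation and a growing sample, only the term $2\gamma^KH$ of their bound remains.

## III. The Black-Box Framework

A *$(K,m)$-algorithm* knows $\mathcal X,\gamma,\Pi,\rho,\nu$ and the family from which the MDP is taken. In each of $K$ iterations it submits $m$ policies to an evaluator. For each submitted $\pi$ it receives a function $\hat Q^\pi$ on all state-action pairs. It then outputs any policy. It may randomize, remember all answers and compute without limit, but it has no other access to the MDP.

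The algorithm is *proper* if it submits only members of $\Pi$. The evaluator is *$\varepsilon$-accurate* if every answer satisfies $\|\hat Q^\pi-Q^\pi\|_\infty\le\varepsilon$, and *exact* if $\varepsilon=0$.

CAPI is a proper $(K,1)$-algorithm. If $\Pi$ is closed, evaluation is exact and the sample covers $\mathcal X$, its classification step returns a greedy policy. Figure 1 combines this step with Aldous's method of starting a local search from the best of a random sample [6].

> **Input:** closed policy space $\Pi$, batch size $m$. Set $K_0=\lceil 2\sqrt{|\Pi|/m}\,\rceil$.
>
> 1. Over $K_0$ iterations, evaluate $K_0m$ independent uniform draws from $\Pi$.
> 2. Let $\pi$ be a draw that maximizes $\sum_xV^\pi(x)$.
> 3. Repeat $K_0$ times: evaluate $\pi$ and replace it by a member of $\Pi$ that is greedy for it.
> 4. Output $\pi$.

*Fig. 1. CAPI with a sampled start.*

## IV. Theoretical Analysis

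We first treat proper algorithms and then allow arbitrary submissions. The last subsection shows how the answer changes without cycles or without closure.

### A. Evaluations Inside the Policy Space

**Theorem 1.** Let $K,m\ge1$ be integers with $K\le10^{-5}H$. There is a benign family with $|\Pi|\le1200\,mK^2$ such that every proper $(K,m)$-algorithm with exact evaluation has, on some member of the family, loss greater than $H/25$ with probability at least $3/4$.

The proof is in Appendix C. The number of states is polynomial in $H$ and $|\Pi|$.

Let $K^*(H,M,m)$ be the least $K$ for which a proper $(K,m)$-algorithm with exact evaluation attains loss at most $H/25$, with probability at least $3/4$, whenever $\Pi$ is closed and $|\Pi|\le M$. Our main result identifies this quantity.

**Theorem 2.** For all $H\ge1$, $M\ge2$ and $1\le m\le M$,
$$10^{-5}\min\Big\{H,\sqrt{M/m}\Big\}\;\le\;K^*(H,M,m)\;\le\;6\min\Big\{H,\sqrt{M/m}\Big\}.$$

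The proof is in Appendix D. The constants have not been optimized.

There are two regimes. When $M\le mH^2$, the iteration count does not grow with the horizon, and Figure 1 attains it. When $M\ge mH^2$, plain greedy steps are optimal up to a constant factor. In particular, no proper algorithm admits a guarantee in which $\gamma^K$ is replaced by a term that becomes small after $H^{1-c}\,\mathrm{polylog}|\Pi|$ iterations, for any $c>0$.

### B. Evaluations Outside the Policy Space

**Theorem 3.** Let $0<\varepsilon\le1$ and $\tau=\lceil\log_2(4H^2/\varepsilon)\rceil$. Let $K,m\ge1$ be integers with $K\le10^{-5}H/\tau$. There is a benign family with $|\Pi|\le2^{28}m^2H^{11}/\varepsilon^2$, and an $\varepsilon$-accurate evaluator for each member, such that every $(K,m)$-algorithm has, on some member, loss greater than $H/25$ with probability at least $3/4$.

The proof is in Appendix C. For $\varepsilon<1/120$, the evaluation error does not hide any greedy action of a policy in $\Pi$: by Definition 2, the estimated gap exceeds $2\varepsilon$ exactly when the true gap is nonzero. Greedy steps then succeed in $O(H)$ iterations, so the theorem is tight up to the factor $\tau$.

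### C. The Roles of Cycles and Closure

Call an MDP *layered* if its nonterminal states are divided into known layers and every transition leads to a later layer or terminates. Finite-horizon MDPs are of this form.

**Proposition 4.** In a layered MDP, suppose that $\Pi$ contains an optimal policy. A proper algorithm finds one with at most $1+\ln|\Pi|$ exact evaluations in expectation.

The proof is in Appendix D. Together with Theorem 1, this gives an exponential separation. For a closed space of $O(H^2)$ policies, $O(\log H)$ evaluations suffice in the layered case, while $\Omega(H)$ can be necessary in the discounted case.

Closure cannot be dropped from the square-root upper bound. Take $H\ge2$ and states $1,\dots,M$, one of which, $j$, is unknown. Action $-1$ pays nothing and leads to $j$. Action $+1$ pays $1$ and terminates, except that at $j$ it returns to $j$. Let $\Pi$ consist of the $M$ policies that play $+1$ at exactly one state. The $j$-th is optimal. All the others have $Q^\pi(\cdot,1)=1$ and $Q^\pi(\cdot,-1)=0$, so a proper algorithm needs $\Omega(M)$ evaluations to identify it.

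## V. The Hard Instances

The construction has $T$ blocks followed by a combination lock. Each block is a stopping problem in which never exiting is worth order $H$, although continuing for one more step gains only about $1$.

A policy that holds the $s$-th key never exits from a certain part of block $s$. This creates a value difference of order $H$. Every exit samples this difference with probability of order $1/H$, and the resulting shift outweighs the gain from continuing. The shift makes the greedy actions spell out the next key. A *release* action passes each old block on to its successor, so that old keys need not be stored. The last key opens the lock.

### A. Parameters and States

Let $L=\lfloor H/100\rfloor\ge1000$, and fix integers $3\le T\le L/320$ and $N\ge2$. Set
$$\beta=1-1/L,\qquad\lambda=\gamma^2-\beta,\qquad\mu=\gamma^L,\qquad g_t=\tfrac12\beta^{T-t}\quad(1\le t\le T).$$
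Then
$$\lambda L,\ \mu^2\in[1-2L/H,\,1],\qquad0.49\le g_t\le\tfrac12.\tag{1}$$

An instance is determined by $3T+L$ *secrets*: $k_t,f_t,f'_t$ for $t\le T$, and $h_\ell$ for $\ell\le L$. Each is a function $\mathcal Y\to\{-1,1\}$ chosen from its own public list of $N$ candidates. The lists are disjoint. Any eight candidates are independent fair signs when $y$ is uniform on the finite set $\mathcal Y$ (Appendix A). The $k_t$ are the *keys*, and $k_{T+1}$ is another name for $k_T$.

The states are $x_t(y)$, $z_t(y)$ and $c_\ell(y)$, for $t\le T$, $\ell\le L$ and $y\in\mathcal Y$. There are also two reference states $o,b$ and an absorbing state with zero reward. The following sets are specified by their *defining signs*, evaluated at $y$:
$$\begin{aligned}
A_t&=\{x_t(y):f_t=f'_t=k_t=k_{t+1}=-1\},&U_\ell&=\{c_\ell(y):h_\ell=k_T\},\\
B_t&=\{x_t(y):f_t=k_{t+1}=-1,\ f'_t=1\},&W_\ell&=\{c_\ell(y):h_\ell\ne k_T\},\\
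C_t&=\{x_t(y):f_t=1\}.
\end{aligned}$$

For $0\le u<T$, let $\sigma_u(x_t(y))=k_{u+1}(y)$, except in two cases, where it is $0$:

- $t<u$;
- the state lies in $A_t$ or $B_t$, and $k_{u+1}$ is a defining sign of that set.

### B. Rewards and Transitions

For a policy $\pi$, let $[S]$ denote the mean of $V^\pi$ over a set $S$. We specify each action by its Bellman equation. An expression $w_0+\sum_Sw_S[S]$ means that the action pays $w_0$, moves to a uniform state of $S$ with probability $w_S/\gamma$, and otherwise moves to the absorbing state.

Let $(S_0^+,S_0^-)=(b,A_1)$ and $(S_u^+,S_u^-)=(A_u,B_u)$ for $1\le u<T$. Abbreviate
$$\omega=\mu^2[o],\qquad\Delta=[U_L]-\omega,\qquad D_u=[S_u^+]-[S_u^-],$$
$$E=\frac\omega4+\frac8L\sum_{u=0}^{T-1}\big([S_u^+]+[S_u^-]\big).$$

At $x=x_t(y)$, action $+1$ is *exit*, with
$$Q^\pi(x,\text{exit})=E+\frac8L\sum_{u=0}^{T-1}\sigma_u(x)D_u+\frac\Delta4\,\mathbb I\{t=T,\ k_T(y)=1\}.\tag{2}$$
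Action $-1$ is *continue*. It pays nothing and moves to $z=z_t(y)$. The two actions there are
$$\begin{aligned}
\gamma Q^\pi(z,\text{stay})&=g_t+\beta[S(x)]+\lambda\omega+\lambda\Delta\,\mathbb I\{x\in B_T\},\\
\gamma Q^\pi(z,\text{release})&=\beta[A_{t+1}]+\lambda\omega.
\end{aligned}\tag{3}$$
For $t=T$, both actions are stay. The target $S(x)$ is $B_T$ if $x\in B_T$. It is $A_t$ for every other $x\in A_t\cup B_t$, and it is $C_t$ in the remaining cases.

For the lock, put $[U_0]=\mu[B_T]$ and $[W_0]=\mu[C_T]$. At $c=c_\ell(y)$,
$$\begin{aligned}
Q^\pi(c,h_\ell(y))&=\gamma[U_{\ell-1}]\,\mathbb I\{c\in U_\ell\}+\gamma[W_{\ell-1}]\,\mathbb I\{c\in W_\ell\},\\
Q^\pi(c,-h_\ell(y))&=\gamma^\ell\mu[o]+\tfrac13\Delta\,\mathbb I\{c\in W_\ell\}.
\end{aligned}\tag{4}$$
At the reference states the two actions coincide:
$$Q^\pi(o,\cdot)=\tfrac12E+\tfrac12\big(g_T+\beta[o]+\lambda\omega\big),\qquad Q^\pi(b,\cdot)=g_1+\beta[b]+\lambda\omega.\tag{5}$$

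These equations define an MDP. All rewards lie in $[0,1]$, and all weights are nonnegative once the abbreviations are expanded. The weights sum to at most $0.3$ in (2), and to at most $(\beta+\lambda)/\gamma=\gamma$ in (3). In the second line of (4) they sum to at most $\gamma\mu+(1-\mu^2)/3\le\gamma$. The remaining sums are also at most $\gamma$.

### C. The Policy Space

Let $1\le s\le T+1$, and let $\chi$ be a candidate for $k_s$. The policy $\pi_{s,\chi}$ acts as follows.

- In blocks $t\le s-2$, it continues and releases.
- In blocks $t\ge s-1$, it plays $\chi(y)$ at $x_t(y)$ and stays at $z_t(y)$.
- It plays $\chi(y)$ at every $c_\ell(y)$.

The space $\Pi$ consists of these $(T+1)N$ policies and does not depend on the secrets. Write $\pi_s=\pi_{s,k_s}$ for the policy with the correct key. By the definition of $\sigma_u$,
$$\pi_{u+1}\text{ exits at }x\iff\sigma_u(x)=1.\tag{6}$$

Let $\rho$ be uniform on $\{c_L(y):y\in\mathcal Y\}$. Group together the states that differ only in $y$. Let $\nu$ give equal mass to each of the $2T+L+3$ groups and be uniform within each group.

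**Lemma 5.** The instances form a benign family. Specifically, $\pi_1$ is greedy for $\pi_{s,\chi}$ whenever $\chi\ne k_s$, $\pi_{s+1}$ is greedy for $\pi_s$ when $s\le T$, and $\pi_{T+1}$ is optimal.

**Lemma 6.** Draw the secrets independently and uniformly. A random policy that is independent of $(k_T,h_L)$ has loss greater than $H/25$ with probability at least $1-72/N$.

Both lemmas are proved in Appendix B.

## VI. Comparison with Other Work

The closest lower bounds concern the rate $\gamma^K$. Johnson, Pike-Burke and Rebeschini [8] show that it cannot be improved by policy mirror descent and related update rules. Goyal and Grand-Clément [9] prove an analogous statement for first-order variants of value iteration. Long runs of policy iteration itself are constructed in [11], [12].

These results restrict the update rule and do not give the algorithm a policy space to search. A long run does not imply Theorem 1. The $K$ policies on a complete run form a closed space, but Figure 1 searches it with $O(\sqrt K)$ evaluations. If the MDP is layered, Proposition 4 needs only $O(\log K)$.

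Bhandari and Russo [4] use closure to exclude suboptimal stationary points of policy gradient objectives. They also find that containing an optimal policy can replace closure in finite-horizon problems with nonstationary policy classes. Proposition 4 rests on the same backward reasoning, which also underlies Policy Search by Dynamic Programming [16]. Krishnamurthy, Li and Sekhari [13] and Li [14] prove sample complexity lower bounds for learning with a policy class. Theorem 1 concerns a different obstacle, since every answer is an exact and complete action-value function.

Several ingredients of our proofs come from earlier work. Hiding a long improving path is the standard route to lower bounds for local search [6], [7]. Distracting policy iteration from a profitable loop by ever better exits is the deceleration idea of Friedmann [10] and Fearnley [11]. Combination locks with hidden state labels are used in [13]. Our use of orthogonality follows statistical query lower bounds [15].

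What is new, to our knowledge, is an MDP that keeps such a path hidden even though all action-values are visible, while every member of a polynomial-size public space has a greedy improvement in that space.

## VII. Conclusion and Future Work

For algorithms that evaluate members of a closed policy space, the worst-case iteration count is governed by the square root of its size until it reaches the horizon. The term $\gamma^K$ in the analysis of CAPI therefore reflects a cost that persists even when the classification problem has logarithmic complexity.

Our bounds concern a fixed relative accuracy, and the dependence on higher accuracy is left open. Theorem 3 loses a logarithmic factor and does not cover exact evaluation of policies outside $\Pi$. Neither lower bound applies to an algorithm that can inspect transitions. It would also be useful to identify structural conditions, weaker than layering, under which $\mathrm{polylog}|\Pi|$ evaluations suffice.

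## Appendix A: Independent Signs

Take the smallest field $\mathbb F$ of characteristic two with at least $(3T+L)N$ elements. Let $\mathcal Y$ be the set of polynomials over $\mathbb F$ of degree below eight. Assign to each candidate a distinct point $\xi\in\mathbb F$ and the function $y\mapsto(-1)^{\mathrm{tr}\,y(\xi)}$, where $\mathrm{tr}$ is the trace to $\mathbb F_2$. By interpolation, any eight of these functions are independent fair signs. This standard construction has $|\mathcal Y|\le(HN)^8$.

The candidates are orthonormal. Hence Bessel's inequality gives, for any $\phi:\mathcal Y\to[-1,1]$ and any list,
$$\sum_{\chi\text{ in the list}}\big(\mathbb E_y[\phi\chi]\big)^2\le1.\tag{7}$$

## Appendix B: Properties of the Hard Instances

For any policy, define
$$J_t=L(g_t+\lambda\omega),\qquad\alpha_t=\frac{2(J_t-E)}{L+1},\qquad v_t=E+\frac{\alpha_t}2.$$
Substitution gives
$$g_t+\beta J_t+\lambda\omega=J_t,\qquad\beta J_{t+1}+\lambda\omega=J_t,\qquad g_t+\beta v_t+\lambda\omega=E+\alpha_t.\tag{8}$$
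Thus $J_t$ is the value of always staying, and $v_t$ is the unique solution of $v=\frac12E+\frac12(g_t+\beta v+\lambda\omega)$. In particular, $[b]=J_1$ and $[o]=v_T$.

Let $p_\ell$ be the probability that the policy plays $h_\ell(y)$ at a uniform state of $U_\ell$. By (4),
$$[U_\ell]-\gamma^\ell\mu[o]=\gamma p_\ell\big([U_{\ell-1}]-\gamma^{\ell-1}\mu[o]\big).$$
Iterating yields
$$\Delta=\mu^2p_1\cdots p_L\big([B_T]-[o]\big).\tag{9}$$

**Lemma 7.** Every policy satisfies
$$E\le L/25,\qquad v_t\le[o]\le E+\tfrac12\le L/20,$$
$$0.49L\le J_t\le0.55L,\qquad0.89\le\alpha_t\le1.1.$$
If $p_L\le2/3$, then also $[U_L]\le0.012H$.

*Proof.* Let $Z$ be the largest of $[o]$, $[b]$, the $[A_t]$, and the $[B_t]$ with $t<T$. Each of these is an average of exit values, which are at most $\omega/4+Z/20\le0.3Z$, and of values at most $\frac12+\beta Z+\lambda\omega$. Hence $Z\le L/2+\omega$.

Equation (5) gives $[o]\le E+\frac12$. Therefore
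$$E\le\omega/4+Z/20\le0.3\big(E+\tfrac12\big)+L/40,$$
so $E\le L/25$. The other displayed bounds follow from (1) and $g_t\le g_T$.

On $B_T$ the exit values are at most $0.3Z\le L/2$, so (3) gives $[B_T]\le L/2+[U_L]$. If $p_L\le2/3$, then (9) gives $[U_L]\le\frac23[B_T]+L/20$. Together these imply $[U_L]\le1.15L\le0.012H$. ∎

*Proof of Lemma 5.* Fix $\pi=\pi_{s,\chi}$ and put $\bar s=\min\{s,T\}$. We first compute the values of $\pi$ and then compare the actions.

**Values under a correct key.** Suppose $\pi=\pi_s$. It continues and stays on $A_{\bar s}$. If $2\le s\le T$, it does the same on $A_{s-1}\cup B_{s-1}$. It releases in all blocks $t\le s-2$. By (8), every $x_t(y)$ with $t\le s-2$ has value $J_t$, and
$$[A_t]=J_t\ \ (t\le\bar s),\qquad[B_t]=J_t\ \ (t<\bar s),\qquad D_u=0\ \ (0\le u<\bar s).\tag{10}$$

**Free sets.** For general $\pi=\pi_{s,\chi}$, call $S\in\{A_t,B_t,C_t\}$ *free* if $t\ge s-1$ and $\chi$ is not a defining sign of $S$. The policy exits on exactly half of a free set.

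The mean of $\sum_u\sigma_uD_u$ over this half is zero. Indeed, on $S$ each $\sigma_u$ is either zero or a non-defining sign $k_{u+1}$. The latter has mean zero on the exiting half unless $k_{u+1}=\chi$. In that case $\pi=\pi_s$ and $u=\bar s-1$, so $D_u=0$ by (10).

Suppose $\pi\notin\{\pi_T,\pi_{T+1}\}$. Then $B_T$ is free, and (2)–(3) give $[B_T]-[o]=\lambda\Delta/(2-\beta)$. Combined with (9), this forces $\Delta=0$. Consequently, every free $A_t$ or $C_t$ has value $v_t$, and so does $B_t$ whenever $A_t$ is free.

In particular, $[B_T]=[C_T]=[o]$. By induction on $\ell$, both actions at $c_\ell(y)$ have value $\gamma^\ell\mu[o]$. Thus in Cases 1 and 2 below, every action in the lock is greedy.

**Case 1: $\chi\ne k_s$.** The three sets of block $t$ have a common value $a_t$. It equals $v_t$ for $t\ge s-1$, and $\beta a_{t+1}+\lambda\omega$ for $t\le s-2$. Hence $a_t\le[o]$, $D_u=0$ for $u\ge1$, and $8D_0/L\ge3.5$.

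The definition of $E$ now gives $E\le0.3[o]+8J_1/L$. So $E\le6.5$ and $[o]\le7$. For $t\le s-2$ we have $a_t\ge\beta^Tv_{s-1}\ge v_{s-1}-7/320$. It follows that $a_t\in[E+0.4,E+0.5]$ for all $t$.

Continuing at $x_t(y)$ is worth $a_t$ or $E+\alpha_t$, and both lie in $[E+0.4,E+1.1]$. Exiting is worth $E+8\sigma_0D_0/L$. So exit is greedy exactly where $\sigma_0=1$, and every gap is at least $0.4$.

At $z_t(y)$ with $t<T$, stay beats release by at least $g_t+\beta(a_t-a_{t+1})\ge0.39$. By (6), $\pi_1$ is greedy.

**Case 2: $\pi=\pi_s$ with $s<T$.** All sets in blocks $t>s$ are free, as are $B_s$, $C_s$ and, if $s\ge2$, $C_{s-1}$. Thus $[B_s]=(E+J_s)/2$. The only nonzero $D_u$ is $D_s=(J_s-E)/2$, and $8D_s/L\ge1.8$.

Continuing at $x=x_t(y)$ is worth $J_t$ if $t\le s-2$, or if $t\in\{s-1,s\}$ and $x\in A_t\cup B_t$. At all these states $\sigma_s(x)=0$. Elsewhere continuing is worth $E+\alpha_t$. Exiting is worth $E+8\sigma_sD_s/L$. So exit is greedy exactly where $\sigma_s=1$, and every gap is at least $0.7$.

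For $t<s$, the right side of (3) is $J_t$ for release, and it is $J_t$ or $E+\alpha_t$ for stay. Release is therefore greedy, with gap zero or greater than $1$. For $s\le t<T$, stay beats release by at least $g_t+\beta(v_t-v_{t+1})\ge0.39$. By (6), $\pi_{s+1}$ is greedy.

**Case 3: $\pi\in\{\pi_T,\pi_{T+1}\}$.** All $D_u$ vanish by (10). In blocks $t<T$, the comparisons are those of Case 2 for $t<s$. Continue and release are greedy there.

Every $p_\ell$ equals $1$, and $[B_T]=J_T+\lambda L\Delta$. By (9), (1) and Lemma 7,
$$\Delta=\frac{\mu^2(J_T-[o])}{1-\mu^2\lambda L}\ge\frac{0.98\cdot0.44L}{4L/H}\ge\frac H{10}.\tag{11}$$

In block $T$, exiting is worth $E$ where $k_T=-1$, and $X=E+\Delta/4\ge2.5L$ where $k_T=1$. On $A_T\cup B_T$, continuing is worth at least $J_T$. Elsewhere its value $Y$ satisfies $Y=g_T+\beta(X+Y)/2+\lambda\omega$, so
$$Y=X-\frac{2(X-J_T)}{L+1}\in[J_T,\,X-1].$$
Hence $k_T(y)$ is greedy throughout block $T$, with gap at least $1$. We also have $[C_T]=(X+Y)/2\le[o]+\Delta/4$.

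On $U_\ell$, the action $k_T=h_\ell$ wins by $\gamma^\ell\mu([B_T]-[o])\ge\Delta$. On $W_\ell$, the policy plays $k_T=-h_\ell$, so $[W_\ell]=\gamma^\ell\mu[o]+\Delta/3$. This action wins by $(1-\gamma)\Delta/3\ge1/30$ when $\ell\ge2$, and by at least $\Delta/12$ when $\ell=1$.

Thus $\pi_{T+1}$ is greedy for $\pi_T$ and for itself, and it is optimal. This proves the first two properties in Definition 2.

**Concentrability.** Apart from the step $x_t(y)\to z_t(y)$, every transition is a mixture of uniform distributions on sets that fill at least $1/16$ of a group. The same is true of $\rho$. The state $z_t(y)$ is entered only from $x_t(y)$, which has the same $\nu$-mass. All future-state densities are therefore at most $16(2T+L+3)\le H$. ∎

*Proof of Lemma 6.* By (11), the optimal value of $[U_L]$ is at least $H/10$. Since $\rho(U_L)=1/2$, Lemma 7 shows that a policy with $p_L\le2/3$ has loss at least $0.044H>H/25$.

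Let $\phi(y)$ be the mean action of the policy at $c_L(y)$. Then
$$p_L=\mathbb E_y\Big[\frac{1+\phi h_L}2(1+h_Lk_T)\Big]=\frac{1+\mathbb E_y[\phi h_L]+\mathbb E_y[\phi k_T]}2.$$
If $p_L>2/3$, one of the two correlations exceeds $1/6$. By (7), at most 36 candidates in each list have such a correlation. ∎

## Appendix C: Proofs of the Lower Bounds

Draw the secrets independently and uniformly. In both proofs we simulate the evaluator without using $k_T$ or $h_L$, and show that the simulation is rarely wrong. Let $\Theta_r$ denote the secrets $k_t,f_t,f'_t$ with $t\le r$. We condition on the internal randomness of the algorithm throughout.

Let $\mathbf v$ be the vector of the values $[o],[b],[A_t],[B_t],[C_t],[U_\ell],[W_\ell]$, for $1\le t\le T$ and $1\le\ell\le L$. It has at most $H-1$ coordinates. Averaging (2)–(5) over each set gives a linear system
$$\mathbf v=R+\Gamma\mathbf v,\tag{12}$$
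where $\Gamma\ge0$ has row sums at most $\gamma$. The rows of $o$ and $b$ are fixed. In the row of any other set $S$, each entry of $R$ or $\Gamma$ has the form
$$\mathbb E_y\Big[\sum_a\pi_a(y)F_a(y)\Big].\tag{13}$$
Here $a$ ranges over exit, stay and release in a block, or over $\pm1$ in the lock. The number $\pi_a(y)$ is the probability of that choice. The function $F_a$ is the corresponding coefficient multiplied by the density of $S$ within its group, so $0\le F_a\le16$.

For a given entry, the $F_a$ are fixed functions of the same six or fewer secret signs. At most four signs define $S$, and at most two more enter a coefficient.

*Proof of Theorem 1.* Take $T=2K+1$ and $N=300mK$. The condition $K\le10^{-5}H$ ensures $L\ge1000$ and $T\le L/320$. Also $|\Pi|=(T+1)N\le1200mK^2$.

For $\pi_{s,\chi}$, each entry (13) involves at most seven signs. By their independence, the system (12) depends only on $s$ and on whether $\chi=k_s$. The same is then true of $\mathbf v$. The action-values computed in Cases 1 and 2 of Appendix B therefore show the following.

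- If $\chi\ne k_s$, then $Q^{\pi_{s,\chi}}$ equals a function $Q_s^\circ$ determined by $s$ and $\Theta_2$.
- If $s\le T-3$, then $Q^{\pi_s}$ is determined by $s$ and $\Theta_{s+2}$.

In iteration $i$, let the simulator answer $\pi_{s,\chi}$ with $Q^{\pi_s}$ if $s\le2i-2$ and $\chi=k_s$, and with $Q_s^\circ$ otherwise. By induction, the simulated transcript after $i$ iterations is determined by $\Theta_{2i}$.

An answer in iteration $i$ can be wrong only if $s>2i-2$ and $\chi=k_s$. That key is independent of the simulated query, so this has probability at most $1/N$. The simulated and real runs thus agree with probability at least $1-mK/N$.

The simulated output is determined by $\Theta_{T-1}$, so Lemma 6 applies to it. The real output has loss greater than $H/25$ with probability at least $1-(mK+72)/N\ge3/4$. Since this holds on average over the instances, it holds for one of them. ∎

For arbitrary policies we need an approximate simulator. Let $\Theta_{r,q}$ consist of $\Theta_r$ and $h_1,\dots,h_q$.

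**Lemma 8.** Let $0\le r\le T-3$ and $0\le q<L-\tau$. Fix $\Theta_{r,q}$ and a policy $\pi$. There is a function $\hat Q$, determined by $\pi$ and $\Theta_{r+2,q+\tau}$, such that over the draw of the remaining secrets,
$$\mathbb P\big(\|\hat Q-Q^\pi\|_\infty>\varepsilon\big)\le\frac{2^{11}H^4}{\varepsilon\sqrt N}.$$

*Proof.* Call the secrets outside $\Theta_{r,q}$ *hidden*.

**Averaging the system.** Expand each $F_a$ in (13) as a multilinear polynomial in its signs. There are at most 64 monomials, with coefficients bounded by 16 in absolute value. Define $(\bar R,\bar\Gamma)$ by deleting every monomial that contains a hidden sign.

This amounts to replacing the hidden signs at $y$ by independent fair coins. The density of each set still has mean one, so $\bar\Gamma\ge0$ has row sums at most $\gamma$.

For a deleted monomial, condition on all secrets except one of its hidden signs. By (7) and the Cauchy–Schwarz inequality, its contribution to (13) has expected absolute value at most $16/\sqrt N$. Let $\Sigma$ be the sum of the absolute entrywise differences between $(R,\Gamma)$ and $(\bar R,\bar\Gamma)$. There are at most $H^2$ entries, so
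$$\mathbb E\Sigma\le2^{10}H^2/\sqrt N.\tag{14}$$

**Truncating the lock.** Form the *truncated equations* from (2)–(5) by setting $\Delta=0$ and giving both actions at $c_\ell(y)$ the value $\gamma^\ell\mu[o]$ whenever $\ell>q+\tau$. Average these equations in the same way, and let $\bar{\mathbf v}$ be their solution. Its coordinates lie in $[0,H]$, and it is determined by $\pi$ and $\Theta_{r,q}$. For the rest of this proof, brackets refer to $\bar{\mathbf v}$.

For $t>r$, all defining signs of $A_t,B_t,C_t$ are hidden. The three averaged rows therefore have the same action probabilities. They also have the same exit terms, because the formulas for $\sigma_u$ on the three sets differ only between zero and a hidden sign of mean zero. The rows differ only in the target of stay. Subtracting them gives
$$[A_t]=[B_t]=[C_t]\qquad(t>r).\tag{15}$$

Since $k_T$ is hidden, the averaged probability of playing $h_\ell$ is the same on $U_\ell$ and $W_\ell$. Starting from $[B_T]=[C_T]$, induction gives $[U_\ell]=[W_\ell]$ for all $\ell$. For $\ell>q$ this probability is $1/2$, so
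$$\big|[U_{q+\tau}]-\gamma^{q+\tau}\mu[o]\big|\le\eta:=2^{-\tau}H.$$

Also $[U_L]=\mu^2[o]$, so $\Delta$ vanishes at $\bar{\mathbf v}$. At $\bar{\mathbf v}$, the original and truncated equations therefore agree except at $\ell=q+\tau+1$, where they differ by at most $\eta$.

**Defining the answer.** Let $\hat Q$ be given by the truncated equations evaluated at $\bar{\mathbf v}$. The value of continue is $\gamma$ times the $\pi$-average of $\hat Q$ at $z_t(y)$.

By (15), $D_u=0$ for $u>r$, and the target of stay is irrelevant for $t>r$. The functions $\sigma_0,\dots,\sigma_r$ and the targets for $t\le r$ are determined by $\Theta_{r+2}$. In the lock, only $h_1,\dots,h_{q+\tau}$ matter. So $\hat Q$ has the stated dependence.

Finally, $\|R+\Gamma\bar{\mathbf v}-\bar{\mathbf v}\|_\infty\le\eta+H\Sigma$. Contraction gives $\|\mathbf v-\bar{\mathbf v}\|_\infty\le H(\eta+H\Sigma)$, and therefore
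$$\|\hat Q-Q^\pi\|_\infty\le\eta+H(\eta+H\Sigma)\le\varepsilon/2+H^2\Sigma.$$
Markov's inequality and (14) complete the proof. ∎

*Proof of Theorem 3.* Take $T=2K+1$ and $N=\lceil2^{28}m^2H^{10}/\varepsilon^2\rceil$. These parameters are admissible, $K\tau<L$, and $|\Pi|$ satisfies the stated bound.

In iteration $i$, the simulator returns the function $\hat Q$ of Lemma 8 with $(r,q)=(2i-2,(i-1)\tau)$. The real evaluator returns the same function if it is within $\varepsilon$ of $Q^\pi$, and returns $Q^\pi$ otherwise. It is therefore $\varepsilon$-accurate.

By induction, the simulated transcript after $i$ iterations is determined by $\Theta_{2i,i\tau}$. Lemma 8 thus applies to every simulated query, with failure probability at most $1/(8mH)$. The two runs agree with probability at least $7/8$.

The simulated output is independent of $(k_T,h_L)$, and $72/N\le1/8$. Lemma 6 and averaging over the instances give the result. ∎

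## Appendix D: Proofs of the Upper Bounds

*Proof of Theorem 2.* Taking $\lceil H\ln25\rceil\le6H$ greedy steps in $\Pi$ gives loss at most $H/25$.

For Figure 1, let $G$ count the members of $\Pi$ whose score $\sum_xV^\pi(x)$ is strictly larger than that of the best draw. If $G\ge j$, all draws missed the $j$ best policies. Hence
$$\mathbb EG\le\sum_{j=1}^{|\Pi|}\Big(1-\frac j{|\Pi|}\Big)^{K_0m}\le\frac{|\Pi|}{K_0m+1}\le\frac{K_0}4.$$
With probability at least $3/4$, we have $G\le K_0$. Each greedy step from a suboptimal policy raises the score, so the output is then optimal. The algorithm uses $2K_0\le6\sqrt{M/m}$ iterations.

For the lower bound, let $K=\lfloor10^{-5}\min\{H,\sqrt{M/m}\}\rfloor$. If $K\ge1$, Theorem 1 gives $K^*\ge K+1$. If $K=0$, the same inequality follows from a one-state MDP whose two actions pay $0$ and $1$ in an unknown order. ∎

*Proof of Proposition 4.* Let $\iota(\pi)$ be the last layer in which $\pi$ takes an action that does not maximize $Q^*$, and let $\iota(\pi)=0$ if there is none. By backward induction, $Q^\pi=Q^*$ on layer $\iota(\pi)$ and all later layers. So $\iota(\pi)$ is also the last layer in which $\pi$ is not greedy for itself.

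An evaluation of $\pi$ therefore reveals $\iota(\pi)$ and the set $\{\pi'\in\Pi:\iota(\pi')<\iota(\pi)\}$. Start from a uniform member of $\Pi$, draw each subsequent policy uniformly from this set, and stop when $\iota(\pi)=0$.

Order $\Pi$ by nondecreasing $\iota$. While the $j$-th policy is available, so are all its predecessors. Drawing any of these $j$ policies removes the $j$-th. It is therefore evaluated with probability at most $1/j$. Summing over $j$ gives $1+\ln|\Pi|$. ∎
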